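\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yes}{\Pi_{\mathrm{YES}}}
\newcommand{\no}{\Pi_{\mathrm{NO}}}

\title{Elementary Proofs for Geometric Covering by Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $S\subseteq\R^d$ either fits inside $k_1$ balls of radius $\eps$, or contains $k_2$ vectors at mutual distance at least $\delta$. Gon\c{c}alves, Keren, Shahar and Yehuda showed that, for some parameter values, a constant number of extreme values of a random field reveal which alternative holds. They also showed that the Gaussian is the unique optimal kernel among those valid in every dimension.

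We give short proofs of both results. For the first we use a different field, whose minimum on any set is an exponential random variable. This removes Slepian's lemma and the numerical parameter search, and covers all parameters for which the two alternatives exclude each other. For the second, a quadratic form in three variables replaces Schoenberg's representation theorem. We also show that their Slepian-type lemma for the random sine field is false as stated.
\end{abstract}

\maketitle

\section{Introduction}

A stream of vectors may be far too long to store, and yet we may need to know whether it consists of a few tight clusters. Gon\c{c}alves, Keren, Shahar and Yehuda \cite{GKSY} posed this as a promise problem: tell sets that are covered by $k_1$ balls of radius $\eps$ from sets that contain $k_2$ vectors at mutual distance at least $\delta$. Their solution hashes each vector to a scalar by a random field, and remembers only the extreme value.

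One example explains the route taken here.

\subsection{From Distinct Count to Volume}
Give each element of a finite universe an independent exponential label of rate $1$. The least label in a set of $n$ elements is exponential of rate $n$, so a few such minima estimate $n$ \cite{FM,Cohen}. In the continuous version, the labels are the arrival times of a Poisson process, and the minimum estimates the volume of a neighborhood of the set. Tight clusters have a small neighborhood, however many vectors they contain. Distant vectors contribute disjoint balls.

\subsection{Our Contribution}
No statement of \cite{GKSY} is marked as its main theorem, and its three numbered theorems are quoted from elsewhere. Its abstract announces an algorithm and a bound on kernels, and we treat both.

\begin{enumerate}
\item \emph{The algorithm} \cite[Section 3]{GKSY}. The promise problem can be decided from the extreme values of a scalar hash function, and the number of stored scalars does not depend on $|S|$.

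The original analysis rests on Slepian's lemma and on an exceedance probability with no closed form. It succeeds when a numerical search finds suitable parameters. Theorem~\ref{thm:alg} needs only a volume bound and a union bound, and holds whenever the promise problem is well posed.

\item \emph{The optimal kernel} \cite[Proposition 9]{GKSY}. If a continuous radial kernel is positive semidefinite in all dimensions, with $k(0)=1$ and $k(\eps)=c$, then $k(\delta)\ge c^{(\delta/\eps)^2}$ for $\delta>\eps$, and only the Gaussian attains equality.

This is the sharp theorem of \cite{GKSY}. The proof there is short because it starts from Schoenberg's classification of all such kernels. Theorem~\ref{thm:kernel} gives the same statement, including uniqueness on the whole half-line, directly from the definition of positive semidefiniteness.
\end{enumerate}

In (1) we prove the existence claim with a different field and decision rule. We do not simplify the analysis of the Gaussian field itself. Section~\ref{sec:cost} lists the differences. In (2) nothing is changed.

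The remaining result to which \cite{GKSY} devotes a section is its Lemma~5, a Slepian-type inequality for the random sine field. It cannot be proved at full strength, since four unit vectors violate it (Proposition~\ref{prop:sine}).

\subsection{Previous Work}
The field we use is not new. It is the covering time in Matheron's dead leaves model \cite{Matheron}, and is close to the ball-carving hash of Andoni and Indyk \cite{AI}. Estimating size by exponential minima is due to Cohen \cite{Cohen}, following Flajolet and Martin \cite{FM}. Using the minimizer as a uniform sample is the idea of min-wise hashing \cite{Broder}. What we add is the observation that these tools settle the problem of \cite{GKSY}.

Several streaming algorithms address neighboring questions. Chen and Zhang \cite{CZ} sample and count groups of near-duplicates by hashing grid cells. Liaw, Liu and Reiss \cite{LLR} apply min-wise hashing to geometric covering, and Bhore, Bringmann, Chan and Wang \cite{BBCW} estimate the volume of a union from Poisson samples. The MaxSketch of Tsikouras, Caramanis and Tzamos \cite{TCT} stores only maxima, as \cite{GKSY} does. It assumes nearly orthogonal cluster centers on the sphere, and its analysis uses a Gaussian comparison inequality.

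For the optimal kernel, the only earlier proof we know is that of \cite{GKSY}, which combines Schoenberg's theorem \cite{Schoenberg} with Jensen's inequality. Schoenberg's theorem has many proofs, surveyed in \cite{KS}, but the short ones invoke another representation theorem. Ressel \cite{Ressel} uses the Hausdorff moment problem, Wendland \cite[Theorem 7.13]{Wendland} uses the characterization of completely monotone functions, and Khoshnevisan \cite{Khosh} uses de Finetti's theorem. Our Lemma~\ref{lem:hankel} and its proof by orthonormal vectors are classical ideas from this literature; see \cite{Kuelbs,Ressel} and \cite[Chapter 5]{BCR}. The simplification is that this lemma already gives both the bound and the equality case, so no representing measure is needed.

\subsection{Paper Structure}
Section~\ref{sec:prelim} fixes the terminology. The hash function and the algorithm appear in Section~\ref{sec:hash}, the sine field in Section~\ref{sec:sine}, and the optimal kernel in Section~\ref{sec:kernel}. These three sections can be read independently. Section~\ref{sec:concl} closes with two questions.

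\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The data set $S\subseteq\R^d$ is nonempty and bounded, and may be infinite. For $r>0$, put
\[
S_r=\{z:\|z-x\|<r\text{ for some }x\in S\},\qquad
V(S)=\frac{\operatorname{vol}S_r}{\operatorname{vol}B(0,r)} .
\]

\subsection{Clustering promise problem}
Fix positive integers $k_1,k_2$ and positive reals $\eps,\delta$.

\begin{definition}
A set is \emph{$(k_1,\eps)$-clusterable} if it lies in a union of $k_1$ balls of radius $\eps$. It is \emph{$(k_2,\delta)$-far} if some $k_2$ of its vectors have all mutual distances at least $\delta$. These two families are called $\yes$ and $\no$, respectively.
\end{definition}

\subsection{The Margin Between the Two Conditions}
No algorithm can work unless $\yes\cap\no=\emptyset$. When this holds, it holds with room to spare.

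\begin{definition}
A radius $r\in(0,\delta/2)$ is \emph{admissible} if no set is both $(k_1,\eps+r)$-clusterable and $(k_2,\delta-2r)$-far.
\end{definition}

\begin{lemma}\label{lem:margin}
If $k_2>k_1$, every $r$ with $0<r<(\delta-2\eps)/4$ is admissible. In general, an admissible radius exists whenever $\yes\cap\no=\emptyset$.
\end{lemma}

\begin{proof}
Let $n=\lceil k_2/k_1\rceil$. If $r$ is not admissible, then by the pigeonhole principle and a translation, $B(0,\eps+r)$ contains $n$ vectors at mutual distance at least $\delta-2r$. For $n\ge2$ this forces $\delta-2r\le2\eps+2r$, which proves the first claim.

If no radius is admissible, let $r\to0$ and pass to a convergent subsequence. We obtain $n$ vectors in $B(0,\eps)$ at mutual distance at least $\delta$. The union of $k_1$ distant translates of them belongs to both $\yes$ and $\no$.
\end{proof}

\subsection{Poisson Processes}\label{sec:poisson}
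Let $P$ be a Poisson process on $\R^d\times(0,\infty)$ of constant intensity $1/\operatorname{vol}B(0,r)$. A point $(z,t)\in P$ has \emph{site} $z$ and \emph{time} $t$. We use two basic facts \cite{Kingman}. Almost surely, all the times are distinct. If $U\subseteq\R^d$ is open, bounded and nonempty, then the earliest point with site in $U$ has an exponential time of rate $\operatorname{vol}U/\operatorname{vol}B(0,r)$, and its site is uniform on $U$.

\section{A Hash Function for Geometric Clustering}\label{sec:hash}

\subsection{The First Arrival Field}

\begin{definition}
The \emph{first arrival field} of radius $r$ is
\[
h(x)=\min\{t:(z,t)\in P,\ \|z-x\|<r\}.
\]
\end{definition}

The field is stationary and isotropic. Its minimum has an explicit law on every set.

\begin{lemma}\label{lem:min}
The minimum of $h$ on $S$ is exponential with rate $V(S)$. It is the time of exactly one point of $P$, and the site of that point is uniform on $S_r$.
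\end{lemma}

\begin{proof}
By definition, $\min_S h$ is the earliest time of a point with site in $S_r$. Apply Section~\ref{sec:poisson} with $U=S_r$.
\end{proof}

In particular, $h$ has the three features sought in \cite[Section 1.3]{GKSY}. All values $h(x)$ have the same law. Nearby vectors tend to share a value: $\Pr(h(x)=h(y))$ is the volume of $B(x,r)\cap B(y,r)$ divided by that of $B(x,r)\cup B(y,r)$. Finally, $h(x)$ and $h(y)$ are exactly independent when $\|x-y\|\ge2r$, since they depend on disjoint parts of $P$.

\subsection{The Minimum on \texorpdfstring{$k_1$}{k1} Balls}
If $S\in\yes$, then $S_r$ is $(k_1,\eps+r)$-clusterable. Comparing volumes gives
\begin{equation}\label{eq:L}
V(S)\le L:=k_1\left(1+\frac{\eps}{r}\right)^d .
\end{equation}

\subsection{Algorithm and Analysis}
A large neighborhood shows in the size of the minima. A small neighborhood is thoroughly sampled by the minimizing sites. The algorithm checks for both.

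\medskip
\begin{mdframed}[nobreak=true]
\textbf{Input.} The parameters $k_1,k_2,\eps,\delta$, an admissible radius $r$, and an error bound $\eta\in(0,1)$. Let $m=\lceil 6L\ln(k_2/\eta)\rceil$.
\begin{enumerate}
\item For independent copies $h_1,\dots,h_m$ of $h$, maintain $t_j=\min_S h_j$.
\item If $t_1+\dots+t_m<m/(2L)$, return $\no$.
\item Let $z_j$ be the site with time $t_j$ in the $j$th process. Return $\no$ if $\{z_1,\dots,z_m\}$ is $(k_2,\delta-2r)$-far, and $\yes$ otherwise.
\end{enumerate}
\end{mdframed}
\medskip

\begin{theorem}\label{thm:alg}
Assume $\yes\cap\no=\emptyset$. For every $S\in\yes\cup\no$, the algorithm is correct with probability at least $1-\eta$. It depends on $S$ only through the $m$ scalars $\min_S h_j$, and $m$ does not depend on $S$.
\end{theorem}

\begin{proof}
An admissible $r$ exists by Lemma~\ref{lem:margin}. Write $V=V(S)$ and $X=V\sum_jt_j$. By Lemma~\ref{lem:min}, $X$ is a sum of $m$ independent exponentials of rate $1$, so $\E e^{-X}=2^{-m}$ and $\E e^{X/2}=2^m$. Markov's inequality gives
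\[
\Pr(X\le m/2)\le(\sqrt e/2)^m,\qquad \Pr(X\ge2m)\le(2/e)^m .
\]
Both bounds are at most $e^{-m/6}\le\eta$.

Let $S\in\yes$. By \eqref{eq:L}, Step~2 returns $\no$ only if $X<m/2$. Step~3 never returns $\no$, because the $z_j$ lie in the $(k_1,\eps+r)$-clusterable set $S_r$ and $r$ is admissible.

Let $S\in\no$. If $V\ge4L$, Step~2 returns $\no$ unless $X\ge2m$. If $V<4L$, choose $x_1,\dots,x_{k_2}\in S$ at mutual distance at least $\delta$. The sites $z_j$ are independent, and each falls in $B(x_i,r)$ with probability $1/V>1/(4L)$. So every one of these balls receives a site, except with probability at most $k_2e^{-m/(4L)}\le\eta$. The sites then form a $(k_2,\delta-2r)$-far set, and the answer is $\no$.
\end{proof}

\subsection{Examples}\label{sec:examples}
For well separated parameters, the plain threshold rule of \cite{GKSY} is enough. Take $r=\delta/2$. For $S\in\no$ the set $S_r$ contains $k_2$ disjoint open balls of radius $r$, so $V(S)\ge k_2$. Hence $\Pr(\min_Sh>T)$ is at least $e^{-LT}$ on $\yes$ and at most $e^{-k_2T}$ on $\no$. If
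\begin{equation}\label{eq:easy}
k_2>L=k_1(1+2\eps/\delta)^d,
\end{equation}
the gap $g=e^{-LT}-e^{-k_2T}$ is positive, and it is largest at $T=\ln(k_2/L)/(k_2-L)$. Compare the empirical frequency over $m$ fields with the midpoint of the two bounds. By Hoeffding's inequality, this test errs with probability at most $e^{-mg^2/2}$.

Example~1 of \cite{GKSY} has $d=1$, $k_1=1$, $k_2=2$ and $\delta=4\eps$. Here $L=3/2$, and the best gap is $27/256$. Example~2, on which their method fails, has $k_1=3$, $k_2=4$, $\eps=0.05$ and $\delta=0.1$. With closed balls every method fails there, since $\{0,0.1,0.2,0.3\}$ belongs to both families.

\subsection{Distributed Systems and Costs}\label{sec:cost}
The minimum over a union is the least of the minima over its parts, so each node sends $m$ scalars. As in \cite{GKSY}, scalars are exact reals, and the fields are shared randomness that is not charged to storage.

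Two differences from \cite{GKSY} should be kept in mind. First, Step~3 consults the shared field to look up $z_j$ from $t_j$, whereas their last step only counts threshold crossings. One can instead keep $z_j$ next to $t_j$, for $(d+1)m$ scalars in all. Under \eqref{eq:easy} neither is needed. Second, for fixed $\delta/\eps$ our $m$ is exponential in $d$. It is $O(k_1\ln(k_2/\eta))$ if $k_2>k_1$ and $\delta\ge6d\eps$, as one sees by taking $r=\delta/8$. No bound on the number of fields is stated in \cite{GKSY}, and we do not claim to use fewer where their test applies.

\section{Failure of the Slepian-type Result for the Sine Field}\label{sec:sine}

The random sine field is $f(x)=\sin(a\cdot x+b)$, where the $a_i$ are centered normals of variance $\sigma^2$, the phase $b$ is uniform on $[-\pi,\pi]$, and all are independent. Put $p_T(S)=\Pr(\max_Sf\ge T)$. Lemma~5 of \cite{GKSY} asserts that, for unit vectors, $p_T$ increases with each mutual distance. The argument given there concerns $\E\max_Sf$, and is stated for every $\sigma$.

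In $\R^4$, consider
\[
S=\{e_1,e_2,e_3,e_4\},\qquad S'=\{e_1,e_2,-e_1,-e_2\}.
\]
Passing from $S$ to $S'$ raises two distances from $\sqrt2$ to $2$, and leaves the other four unchanged.

\begin{proposition}\label{prop:sine}
Let $-1<T<1$. For all large enough $\sigma$, we have $p_T(S')<p_T(S)$ and $\E\max_{S'}f<\E\max_Sf$.
\end{proposition}

\begin{proof}
Modulo $2\pi$, each $a_i$ has density $\frac1{2\pi}\sum_{n\in\mathbb Z}e^{-n^2\sigma^2/2}\cos n\theta$, which tends uniformly to $\frac1{2\pi}$ as $\sigma\to\infty$. It therefore suffices to prove the strict inequalities when the $a_i$ are uniform angles. Let
\[
q=\Pr(\sin b<T),\qquad
u(b)=\Pr\big(\sin(b+a_1)<T,\ \sin(b-a_1)<T\mid b\big).
\]
Conditioning on $b$ gives $1-p_T(S)=q^4$ and $1-p_T(S')=\E[u(b)^2]$.

The angles $b-a_1$ and $2a_1$ are independent and uniform, hence so are $b-a_1$ and $b+a_1$. Thus $\E[u(b)]=q^2$. The function $u$ is continuous and $u(\pi/2)=q\ne q^2$, so $u(b)$ has positive variance. Therefore $\E[u(b)^2]>q^4$. The claim on expectations follows from $\E\max f=-1+\int_{-1}^1p_T\,dT$.
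\end{proof}

The assertion does hold for two vectors.

\begin{lemma}
For $-1<T<1$ and every $\sigma$, the probability $p_T(\{x,y\})$ is nondecreasing in $\|x-y\|$.
\end{lemma}

\begin{proof}
Given $a$, the phases $b$ with $\max(f(x),f(y))\ge T$ form two arcs of length $\ell=\pi-2\arcsin T$. Their centers are $R=\operatorname{dist}(a\cdot(x-y),2\pi\mathbb Z)$ apart, so their union has length $\ell+\min(R,\ell,2\pi-\ell)$. This is nondecreasing in $R$.

Now $R$ has the law of Brownian motion started at $0$ and reflected in $[0,\pi]$, at time $\sigma^2\|x-y\|^2$. This law increases stochastically with time. Indeed, start a second copy from $0$ at a later moment, and let the two move together once they meet. The later copy never lies above the earlier one.
\end{proof}

\section{The Optimal Kernel in All Dimensions}\label{sec:kernel}

\subsection{Statement of the Problem}
Let $0<\eps<\delta\le1$ and $0<c\le1$. Following \cite[Sections 6 and 7.1]{GKSY}, let $\K_\infty(c,\eps)$ consist of the functions $k:[0,\infty)\to\R$ such that:
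\begin{enumerate}
\item $k(0)=1$ and $k(\eps)=c$;
\item $k$ is nonnegative, and is continuous and nonincreasing on $[0,1]$;
\item the matrix $[k(\|x_i-x_j\|)]$ is positive semidefinite for every finite list of vectors, in every dimension.
\end{enumerate}
The problem is to minimize $k(\delta)$ over this class. Put $\lambda=\eps^{-2}\ln(1/c)$.

\begin{theorem}\label{thm:kernel}
The minimum of $k(\delta)$ over $\K_\infty(c,\eps)$ is $c^{(\delta/\eps)^2}$, and the only minimizer is $k(t)=e^{-\lambda t^2}$.
\end{theorem}

\subsection{Bounding \texorpdfstring{$k(\delta)$}{k(delta)} Using Orthonormal Vectors}
Fix $k\in\K_\infty(c,\eps)$ and divide it by the proposed minimizer:
\[
\psi(s)=e^{\lambda s}k(\sqrt s),\qquad\text{so that}\quad\psi(0)=\psi(\eps^2)=1 .
\]

\begin{lemma}\label{lem:hankel}
For all $s_1,s_2,s_3\ge0$ and all real $w_1,w_2,w_3$,
\begin{equation}\label{eq:hankel}
\sum_{i,j}w_iw_j\,\psi(s_i+s_j)\ge0 .
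\end{equation}
\end{lemma}

\begin{proof}
Take $3n$ orthonormal vectors $e_{i,l}$, with $i\le3$ and $l\le n$. Give the point $\sqrt{s_i}\,e_{i,l}$ the weight $w_ie^{\lambda s_i}/n$. Two points with indices $(i,l)\ne(j,l')$ are at distance $\sqrt{s_i+s_j}$. So Condition~3 reads
\[
\sum_{i,j}w_iw_j\,\psi(s_i+s_j)+\frac1n\sum_iw_i^2\big(e^{2\lambda s_i}-\psi(2s_i)\big)\ge0,
\]
where the second sum corrects the diagonal terms. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The Gaussian belongs to the class, because $e^{-\lambda\|x-y\|^2}=\E[e^{ia\cdot x}\,\overline{e^{ia\cdot y}}]$ for $a\sim N(0,2\lambda I)$. Its value at $\delta$ is $c^{(\delta/\eps)^2}$. It remains to show that $\psi(\delta^2)\ge1$, with equality only if $\psi\equiv1$.

Apply \eqref{eq:hankel} at $(s/2,t/2,0)$ with weights $(1,-1,0)$. This gives
\[
\psi(s)+\psi(t)\ge2\psi\Big(\frac{s+t}2\Big).
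\]
Since $\psi$ is continuous on $[0,1]$, it is convex there. As $\psi(0)=\psi(\eps^2)=1$ and $\delta^2>\eps^2$, we get $\psi(\delta^2)\ge1$.

Suppose that $\psi(\delta^2)=1$. A convex function with equal values at three points is constant between the outer two, so $\psi=1$ on $[0,\delta^2]$. Take $0\le s\le\delta^2/2$ and any $t\ge0$, and apply \eqref{eq:hankel} at $(s,0,t)$ with weights $(1,-1,w)$. The terms without $w$ add up to $\psi(2s)-2\psi(s)+\psi(0)=0$, which leaves
\[
2w\big(\psi(t+s)-\psi(t)\big)+w^2\psi(2t)\ge0\qquad\text{for all }w\in\R .
\]
The coefficient of $w$ must vanish, so $\psi(t+s)=\psi(t)$. Every point of $[0,\infty)$ is reached from $0$ in finitely many such steps. Hence $\psi\equiv1$.
\end{proof}

\begin{remark}
The proof uses neither the nonnegativity nor the monotonicity of $k$. Also, nothing is lost by assuming $c>0$. Lemma~\ref{lem:hankel} holds for any real $\lambda$, and with $\lambda=0$ it gives $k(t/\sqrt2)^2\le k(t)$. So $k(\eps)=0$ would make $k$ vanish along a sequence tending to $0$, against continuity. The class is therefore empty for $c=0$.
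\end{remark}

\section{Conclusions}\label{sec:concl}

The clustering promise problem can be decided from the minima of a field whose law is explicit. The optimality of the Gaussian kernel follows from positive semidefiniteness on scaled orthonormal vectors.

Two questions remain. We do not know the exact range of parameters in which a single threshold on some stationary field suffices. We also do not know whether the Slepian-type inequality for the sine field can be restored by restricting $\sigma$ in terms of the data.

\begin{thebibliography}{99}

\bibitem{AI} A.~Andoni and P.~Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In \emph{FOCS}, 2006.

\bibitem{BCR} C.~Berg, J.~P.~R. Christensen, and P.~Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.

\bibitem{BBCW} S.~Bhore, K.~Bringmann, T.~M. Chan, and Y.~Wang. Dynamic and streaming algorithms for union volume estimation. arXiv:2602.16306, 2026.

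\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{CZ} J.~Chen and Q.~Zhang. Distinct sampling on streaming data with near-duplicates. In \emph{PODS}, 2018. arXiv:1810.12388.

\bibitem{Cohen} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.}, 55:441--453, 1997.

\bibitem{FM} P.~Flajolet and G.~N. Martin. Probabilistic counting algorithms for data base applications. \emph{J. Comput. System Sci.}, 31:182--209, 1985.

\bibitem{GKSY} F.~Gon\c{c}alves, D.~Keren, A.~Shahar, and G.~Yehuda. Geometric covering using random fields. arXiv:2311.14082, 2023.

\bibitem{Khosh} D.~Khoshnevisan. Schoenberg's theorem via the law of large numbers. arXiv:math/0504603, 2005.

\bibitem{Kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

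\bibitem{Kuelbs} J.~Kuelbs. Positive definite symmetric functions on linear spaces. \emph{J. Math. Anal. Appl.}, 42:413--426, 1973.

\bibitem{KS} F.~K\"uhn and R.~L. Schilling. A probabilistic proof of Schoenberg's theorem. arXiv:1808.00190, 2018.

\bibitem{LLR} C.~Liaw, P.~Liu, and R.~Reiss. Approximation schemes for covering and packing in the streaming model. arXiv:1706.09533, 2017.

\bibitem{Matheron} G.~Matheron. Mod\`ele s\'equentiel de partition al\'eatoire. Technical report, Centre de Morphologie Math\'ematique, 1968.

\bibitem{Ressel} P.~Ressel. A short proof of Schoenberg's theorem. \emph{Proc. Amer. Math. Soc.}, 57:66--68, 1976.

\bibitem{Schoenberg} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39:811--841, 1938.

\bibitem{TCT} N.~Tsikouras, C.~Caramanis, and C.~Tzamos. MaxSketch: robust distinct counting in streams via random projections. arXiv:2605.15571, 2026.

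\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
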